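# Continuous-Time Data-Driven LQR in High Dimensions: A Sharp Data Threshold and the Optimal Transient Cost over All Causal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a batch of noisy data suffices to regulate a large linear plant, and at what cost, when every causal controller is allowed. The plant evolves in continuous time and has $n$ states and a Gaussian prior. The posterior precision is of order $n$ in every direction, and the estimated model is bounded and uniformly stabilizable. The threshold is given by a quantitative Hautus test, a number $\kappa^*$ computed from the data. For large $n$ and $\kappa^*$ bounded away from one, two cases arise with high posterior probability. If $\kappa^*<1$, a linear periodic controller, designed once, stabilizes the plant with a cost per state independent of $n$. If $\kappa^*>1$, every controller, including nonlinear and adaptive ones, incurs energy of order at least $n^2$ within time $O(\log n)$. In the first case we also solve the discounted linear quadratic regulator (LQR) problem to leading order, for initial states with $\sqrt n\ll|x_0|\ll n$. The optimal cost over all causal controllers is the long-horizon value of a convex program with no tuning parameter, and a linear controller approaches it. The controllers use fast sampling, and their constants are not explicit.

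**Keywords:** Data-driven control, linear quadratic regulator, dual control, Hautus test, Bellman inequality.

## 1. Introduction

Data-driven control designs feedback from measurements of a plant whose model is unknown. The design may pass through an identified model or act on the data directly. For the LQR, both routes lead to one-shot convex programs that use a single batch of data [2,3]. Noise-free data certify stabilizability exactly when they pass a Hautus rank test [4]. With noisy data, guarantees are usually obtained by stabilizing a whole set of models, through an S-lemma or a small-gain argument [5–8]. These conditions concern a chosen uncertainty set and a chosen class of controllers. When they fail, one does not know whether the data or the method is at fault.

Esmzad and Modares [1] proposed to treat the error of the data-based closed loop as multiplicative noise. Their Bellman inequality then acquires a penalty weighted by $\operatorname{Tr}(PW)$, where $P$ is the value matrix and $W$ the noise covariance. The aim is to obtain robustness without tuning and without the repeated experiments of iterative learning. However, the error is drawn once and then stays fixed. It is correlated in time, and a controller can learn about it during operation.

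The correct benchmark is therefore the Bayesian dual control problem, which is usually treated by approximation [9]. Recent exact results concern regression models [10], a minimax formulation for fully actuated plants [11], and high-dimensional bandits [12]. Lower bounds for adaptive control [13,14] and for transpose-free linear solvers [15] exhibit hard families of instances. To our knowledge, none of these works gives the threshold or the optimal cost associated with a given data set.

This paper gives both for large continuous-time plants, under Assumptions 1–3 below. Theorems 1 and 2 show that one number $\kappa^*$ separates the data for which a dimension-free cost per state is possible from the data for which it is not. A one-shot linear controller reaches this threshold, so adaptation cannot improve it. Theorem 3 finds the optimal discounted cost to leading order when $\kappa^*<1$ and $\sqrt n\ll|x_0|\ll n$. The weight $\operatorname{Tr}(PW)$ is replaced there by an operator on scalar time signals, which satisfies its own Bellman inequality. An example shows that robust time-invariant designs can need more data than the threshold by a factor exponential in the number of distinct unstable modes.

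Several ingredients have earlier sources. Without inputs, our test reduces to the Frobenius-norm condition that Ahmadian, Fumarola and Miller [16] derived diagrammatically for spectra of random networks. Periodic controllers that alternate probing and control were used by Miller [17] for compact plant families of fixed order. The covariance identity in Lemma 2 is of the type found in dynamic mean-field theory [18], and is proved here for arbitrary feedback. We also use the variational method of Catoni and Giulini [19], Gaussian conditioning as in [20], and a spectral theorem from [21].

Section 2 states the problem. Section 3 proves the limit on all causal controllers, and Section 4 gives the stabilizing design. Section 5 determines the optimal cost. Section 6 presents examples, and Section 7 concludes.

**Notations and Definitions.** We write $|v|$ for the Euclidean norm, $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms, and $X^*$ for the adjoint. For a signal, $\|y\|$ is the norm in $L^2[0,T]$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ may change from line to line. They never depend on the dimensions, the data, the initial state or the policy.

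## 2. Data-Based LQR Formulation

### 2.1 Problem statement

Consider the plant
$$dx=(Ax+Bu)\,dt+W^{1/2}dw,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a standard Brownian motion. Put $p=n+m$, $\Theta=[A\ \ B]$ and $y=(x;u)$.

The data consist of $N$ state–input samples $D_0=[X_0;U_0]$ and noisy derivatives $X_1=\Theta D_0+\Omega_0$. The columns of $\Omega_0$ are independent $\mathcal N(0,W)$ vectors, and each sample may depend on earlier data. Under a matrix normal prior with mean $\Theta_0$, row covariance $W$ and column precision $\Lambda\succ0$, the posterior is
$$\Theta=\hat\Theta+\Delta,\qquad \Delta=W^{1/2}Z\Sigma^{1/2}.\tag{2}$$
Here $Z$ is standard Gaussian, $\Sigma=(\Lambda+D_0D_0^\top)^{-1}$, and $\hat\Theta=[\hat A\ \ \hat B]=(\Theta_0\Lambda+X_1D_0^\top)\Sigma$. A continuous record of (1) gives the same formulas with integrals. All probabilities below are conditional on the data.

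For a discount rate $\alpha>0$, the cost is
$$J=\int_0^\infty e^{-\alpha t}(x^\top Qx+u^\top Ru)\,dt.\tag{3}$$
We call $(\hat\Theta,\Sigma,W,Q,R)$ an *instance*, and fix $L\ge1$.

**Assumption 1.** The plant has the law (2) and is independent of $w$. The instance and $x_0$ are known.

**Assumption 2.** One has $1\le m\le Ln$ and $\|\hat\Theta\|\le L$. The eigenvalues of $n\Sigma$, $W$, $Q$ and $R$ lie in $[1/L,L]$.

**Assumption 3.** The matrix $M(s)=[sI-\hat A\ \ \ {-\hat B}]$ satisfies $M(s)M(s)^*\succeq L^{-2}I$ for $\operatorname{Re}s\ge0$.

Assumption 2 describes a sample size proportional to the dimension. The error $\|\Delta\|$ is then of order one, and $\|\Delta\|\le C$ with probability at least $1-e^{-cn}$.

A *causal policy* makes $u_t$ a progressively measurable function of the state history, the data and an independent random seed. We require only that the closed loop have a solution with locally square-integrable input.

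**Problem 1.** Decide from the data whether some causal policy achieves a cost per state bounded independently of $n$. If so, find the smallest achievable cost.

### 2.2 A quantitative Hautus test

**Definition 1.** The Hautus function of an instance and its peak are
$$\kappa(s)=\operatorname{Tr}\!\big[W\big(M(s)\Sigma^{-1}M(s)^*\big)^{-1}\big],\qquad \kappa^*=\sup_{\operatorname{Re}s\ge0}\kappa(s).\tag{4}$$

**Remark 1.** Formally setting $\Lambda=0$ gives
$$\kappa(s)=\min\{\operatorname{Tr}(WG^*G):\ (sX_0-X_1)G=I,\ \ G=D_0^\dagger D_0G\}.$$
Thus $\kappa$ penalizes the data-based decision variable $G$, as in [1], but separately at each complex frequency.

The change of coordinates $x\mapsto W^{-1/2}x$ preserves $\kappa$ and $J$, and only enlarges $L$. **All proofs therefore take $W=I$.** Define
$$\Phi(s)=\Sigma^{-1}M^*(M\Sigma^{-1}M^*)^{-1},\qquad H(s)=\Sigma^{1/2}\Phi(s).$$
On the closed right half-plane, Assumptions 2 and 3 give
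$$M\Phi=I,\qquad \|H\|_F^2=\kappa,\qquad \|\Phi(s)\|+\sqrt n\,\|H(s)\|\le \frac{C}{1+|s|}.\tag{5}$$
Differentiating the formulas shows that $\Phi$ and $\kappa$ are Lipschitz there, with constants depending only on $L$.

## 3. Limits of Causal Controllers

Put $\eta=\Sigma^{1/2}y$. The controller observes
$$d\xi:=dx-\hat\Theta y\,dt=Z\eta\,dt+dw.$$
We show that no feedback can make $\xi$ favor particular spatial directions until $\|\eta\|^2$ reaches order $n$.

**Lemma 1.** Let $\nu$ be a standard Brownian motion in $\mathbb R^n$, and let $q\ge1$, $b>0$. Let a real vector process $a$ and a real matrix process $F$ be progressively measurable, with
$$\int_0^Taa^\top dt\preceq I,\quad \int_0^T|a|^2dt\le q,\quad \|F_t\|\le b,\quad \|F_t\|_F^2\le qb^2 .$$
Then $K_t=\int_0^ta\,d\nu^\top F$ satisfies $\sup_{t\le T}\|K_t\|\le4b\sqrt q$ with probability at least $1-e^{-q}$.

**Proof.** For fixed $g,h,\mu$, the process
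$$\exp\Big(\mu g^\top K_th-\tfrac{\mu^2}{2}\int_0^t(a^\top g)^2|Fh|^2dt\Big)$$
is a nonnegative supermartingale. So is its average over $(g,h)\sim\mathcal N(0,I/q)$. By the maximal inequality, this average stays below $e^q$ with probability at least $1-e^{-q}$.

For unit vectors $g_0,h_0$, the law $\mathcal N((g_0,h_0),I/q)$ has relative entropy $q$ with respect to $\mathcal N(0,I/q)$. Changing measure and using Jensen's inequality gives, for all such vectors at once,
$$\mu g_0^\top K_th_0\le2q+\frac{\mu^2}{2}\int_0^t\Big((a^\top g_0)^2+\frac{|a|^2}{q}\Big)\Big(|Fh_0|^2+\frac{\|F\|_F^2}{q}\Big)dt\le2q+2\mu^2b^2.$$
Take $\mu=\sqrt q/b$. ∎

Let $\phi_1,\dots,\phi_k$ be real and orthonormal in $L^2[0,T]$. For $f=\sum_j\gamma_j\phi_j$ with $\gamma\in\mathbb C^k$, write
$$\eta(f)=\int_0^Tf\eta\,dt,\qquad \zeta(f)=\int_0^Tf\,d\xi,\qquad \tilde\eta(f)=(\eta(f);\gamma).$$

**Lemma 2.** Let Assumptions 1 and 2 hold. Fix a causal policy, a number $q$ with $k<q\le n$, and deterministic $Y\in\mathbb C^{n\times n}$ and $v\in\mathbb C^n$. Outside an event of probability $8e^{-q}$, the inequality $\|\eta\|^2+k\le q$ implies that, for all $f,g$ in the span of the $\phi_j$,
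$$|\zeta(f)|\le4\sqrt n\,|\tilde\eta(f)|,\qquad |v^*\zeta(f)|\le8\sqrt q\,|v|\,|\tilde\eta(f)|,\tag{6}$$
$$\big|\zeta(f)^*Y\zeta(g)-\operatorname{Tr}(Y)\,\tilde\eta(f)^*\tilde\eta(g)\big|\le64\sqrt{nq}\,\|Y\|\,|\tilde\eta(f)|\,|\tilde\eta(g)|.\tag{7}$$

**Proof.** Switch off the drift of (1), and set $\eta=0$, once $\int_0^t|\eta|^2dt$ would exceed $q-k$. This does not affect the event under consideration. Define
$$S_t=\Big(I+\int_0^t\eta\eta^\top dt\Big)^{-1},\qquad \bar Z_t=\Big(\int_0^td\xi\,\eta^\top\Big)S_t,\qquad E_t=\int_0^t\eta\phi^\top dt,$$
where $\phi=(\phi_1;\dots;\phi_k)$. By Girsanov's theorem, the likelihood of the observed path is proportional to
$$\exp\Big(\operatorname{Tr}\Big(Z^\top\!\int d\xi\,\eta^\top\Big)-\tfrac12\int|Z\eta|^2dt\Big).$$
Hence $\bar Z_t$ is the conditional mean of $Z$. The innovation $d\nu=d\xi-\bar Z\eta\,dt$ is then a Brownian motion in the observation filtration [22].

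Put $G_t=\big[\bar Z_t\ \ \ \int_0^td\xi\,\phi^\top-\bar Z_tE_t\big]$ and $a=(S\eta;\ \phi-E^\top S\eta)$. Differentiation gives $dG=d\nu\,a^\top$ and
$$P_t:=\int_0^taa^\top dt=\operatorname{diag}\Big(I,\int_0^t\phi\phi^\top dt\Big)-[I\ \ {-E_t}]^\top S_t\,[I\ \ {-E_t}].$$
Thus $P_T\preceq I$ and $\operatorname{Tr}P_T\le\|\eta\|^2+k\le q$. Since $\eta(f)=E_T\gamma$, we also have
$$\zeta(f)=G_T\tilde\eta(f),\qquad P_T\tilde\eta(f)=\tilde\eta(f).\tag{8}$$

Lemma 1 with $F=I$ and $b=\sqrt{n/q}$ gives $\sup_t\|G_t\|\le4\sqrt n$. Applied to the real and imaginary parts of $v$, it gives $|G_T^\top v|\le8\sqrt q\,|v|$. This proves (6).

Next, $\|G_t\|_F^2=n\operatorname{Tr}P_t+2\int_0^td\nu^\top Ga$. While $\|G\|\le4\sqrt n$, the last integral has quadratic variation at most $16nq$. So $\sup_t\|G_t\|_F^2\le nq+12q\sqrt n\le13nq$, outside a further event of probability $e^{-q}$.

For real $Y$, Itô's formula gives
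$$G_T^\top YG_T-\operatorname{Tr}(Y)P_T=\int_0^Ta\,d\nu^\top YG+\Big(\int_0^Ta\,d\nu^\top Y^\top G\Big)^{\!\top}.$$
Stop the integrands when either bound on $G$ fails. Lemma 1 with $b=4\sqrt n\|Y\|$ bounds each integral by $16\sqrt{nq}\|Y\|$. Apply this to the real and imaginary parts of $Y$, and use (8) to obtain (7). Eight exceptional events were used. ∎

**Theorem 1.** Let Assumptions 1–3 hold and $\kappa^*\ge1+\epsilon$, where $\epsilon>0$. There are $c,C,n_0$, depending only on $L$ and $\epsilon$, such that for $n\ge n_0$, every initial state and every causal policy satisfy
$$\int_0^{C\log n}\big(|x|^2+|u|^2\big)dt\ge cn^2$$
with probability at least $1-e^{-cn}$.

**Proof.** By (5) and the Lipschitz property, there is $s$ with $\beta=\operatorname{Re}s\ge c$, $|s|\le C$ and $\kappa:=\kappa(s)\ge1+\epsilon/2$. Set
$$T=\frac{\log n}{2\beta},\qquad f(t)=e^{-st},\qquad \tilde M=M(s)\Sigma^{-1/2},\qquad Y=\frac{(\tilde M\tilde M^*)^{-1}}{\kappa}.$$
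Then $\operatorname{Tr}Y=1$, $\|Y\|\le C/n$ and $Y\tilde M\tilde M^*Y=Y/\kappa$.

Apply Lemma 2 to the span of $\operatorname{Re}f$ and $\operatorname{Im}f$, with $v=Yx_0$ and $q=\theta n$ for a small constant $\theta$. If $\|\eta\|^2+2>\theta n$, then $\|y\|^2\ge cn^2$ by Assumption 2, and we are done.

Otherwise, write $\zeta=\zeta(f)$ and $\sigma=|\tilde\eta(f)|$. Note that $\sigma\ge\|f\|\ge c$. Integrating $d(e^{-st}x)$ gives
$$z:=e^{-sT}x_T=x_0+\zeta-\tilde M\eta(f).\tag{9}$$
By (7), $\zeta^*Y\zeta=(1+O(\sqrt\theta))\sigma^2$, and $|\tilde M^*Y\zeta|^2=\zeta^*Y\zeta/\kappa$. Multiply (9) by $\zeta^*Y$ and use (6):
$$\frac{C\sigma|z|}{\sqrt n}\ge|\zeta^*Yz|\ge\big(1-\kappa^{-1/2}-C\sqrt\theta\big)\sigma^2-C\sqrt\theta\,\frac{\sigma|x_0|}{\sqrt n}.$$
Equation (9) also gives $|x_0|\le|z|+C\sqrt n\,\sigma$. For small $\theta$, these two bounds imply $|z|\ge c\sqrt n\,\sigma$. Hence $|x_T|^2\ge cn\,e^{2\beta T}=cn^2$.

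Finally, average $x_T=x_t+\int_t^T\Theta y\,d\tau+w_T-w_t$ over $t\in[T-1,T]$. With probability at least $1-e^{-cn}$, this gives $|x_T|\le C\|y\|+\sqrt n$. Therefore $\|y\|^2\ge cn^2$. ∎

**Remark 2.** The total information in the prior and the data, $\operatorname{Tr}\Sigma^{-1}$, is also of order $n^2$. So when the test fails, every controller must generate a fixed fraction of that energy during operation, even from $x_0=0$. The discounted cost is at least $cn^{2-C\alpha}$.

## 4. One-Shot Mean-Square Stabilization

Fix $\epsilon>0$. Let $\mathcal I$ be the set of all instances, of every dimension $n\ge n_0$, that satisfy $W=I$, Assumptions 2 and 3, and $\kappa^*\le1-\epsilon$. The number $n_0$ is that of Lemma 4.

A *coefficient* is a real matrix that depends only on the instance and whose norm is bounded over $\mathcal I$. Define:

- $\mathscr X$, the real algebra generated by $I$, $A$ and the products $BD$, where $D$ is an $m\times n$ coefficient;
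- $\mathscr Z_d$, for $d\in\{n,m,p\}$, the span of the products $DX$, where $D$ is a $d\times n$ coefficient and $X\in\mathscr X$;
- $\mathscr U=\mathscr Z_m$.

An element of these spaces is one finite formula used for all instances. Constants attached to it are therefore independent of the dimension.

### 4.1 Probing

Although $\Theta$ is unknown, formulas in $\mathscr U$ can be evaluated on the plant.

**Lemma 3.** Fix $U_1,\dots,U_k\in\mathscr U$ and a bound on $\|\Theta\|$. For every $\delta\in(0,1)$ there is a linear sampled-data routine, of duration at most $\delta$, that returns vectors $v_1,\dots,v_k$. Without noise,
$$|v_j-U_jx_0|\le\delta|x_0|,\qquad |x_t-x_0|\le\delta|x_0|,\qquad |u_t|\le C|x_0|$$
during the routine, with $C$ independent of $\delta$. Its gains and number of samples are at most $C_\delta$. Noise adds to each signal a centered term with second moment at most $C_\delta n$.

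**Proof.** Starting from a state $x$, hold an input $v$ for $i+1$ sampling intervals of length $h$. The $(i+1)$-th difference of the samples, divided by $h^{i+1}$, equals
$$h^{-i-1}(e^{hA}-I)^i\int_0^he^{tA}dt\,(Ax+Bv)=A^i(Ax+Bv)+O(h)(|x|+|v|).\tag{10}$$
The state moves by $O(h)(|x|+|v|)$. Running this experiment with inputs $0$ and $v$ therefore gives $A^{i+1}x$ and $A^iBv$, up to errors of the same order.

Every monomial in $\mathscr X$ has the form $A^{i_1}BD_1A^{i_2}BD_2\cdots A^{i_l}$. Evaluate it on $x_0$ from right to left, using each result, multiplied by the next coefficient, as the next input. The number of experiments is fixed, all inputs are $O(|x_0|)$, and all errors are $O(h)|x_0|$. Choose $h$ small. By linearity, each noise term is a stochastic integral whose kernel has operator norm at most $C_\delta$. ∎

### 4.2 Invertibility at each frequency

Let $\mathfrak F$ be the Hilbert space with an orthonormal basis indexed by finite words in the letters $(i,j)$, $i\le n$, $j\le p$. Let $\omega$ be the empty word, and let $\ell_{ij}$ prepend the letter $(i,j)$. The operators $\ell_{ij}+\ell_{ij}^*$ form a free semicircular family [23].

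Define the $n\times p$ operator matrices $\mathsf Z_+=(\ell_{ij})$ and $\mathsf Z_-=(\ell_{ij}^*)$. Ordinary matrices act as the identity on $\mathfrak F$. The relation $\ell_{ij}^*\ell_{i'j'}=\delta_{ii'}\delta_{jj'}I$ gives, for matrices of matching sizes,
$$\mathsf Z_+^*Y\mathsf Z_+=\operatorname{Tr}(Y)I,\qquad \mathsf Z_-Y\mathsf Z_-^*=\operatorname{Tr}(Y)I,\qquad \mathsf Z_-Y\mathsf Z_+=Y^\top.\tag{11}$$

We use the following consequence of [21, Theorem 2.1]. Let $X=A_0+\sum_ig_iA_i$, where the $A_i$ are self-adjoint $d\times d$ matrices and the $g_i$ are independent real standard Gaussians. Let $X_{\rm free}$ be obtained by replacing the $g_i$ by free semicirculars. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, each eigenvalue of $X$ lies within
$$C\big((v\sigma)^{1/2}(\log d)^{3/4}+vt\big)\tag{12}$$
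of the spectrum of $X_{\rm free}$.

**Lemma 4.** There are $c,C,n_0$, depending only on $L$ and $\epsilon$, such that for each instance in $\mathcal I$ the event
$$\mathcal E=\big\{\|\Delta\|\le C,\ \ \|(I-\Delta\Phi(s))^{-1}\|\le C\ \text{ for all }\operatorname{Re}s\ge0\big\}$$
has probability at least $1-e^{-cn}$.

**Proof.** Fix $s$. We have $\Delta\Phi=ZH$. The free model of $I-ZH$ is $I-a-b$, where $a=\mathsf Z_+H$ and $b=\mathsf Z_-H$. By (11),
$$(a^k)^*a^k=n\kappa^{k-1}H^*H,\qquad bb^*=\kappa I,\qquad ba=H^\top H.$$
Since $\kappa\le1-\epsilon$ and $n\|H\|^2\le C$, Neumann series bound the inverses of $I-a$ and $I-b$. Moreover,
$$I-a-b=(I-b)(I-a)-ba,\qquad\|ba\|\le C/n.$$
So $I-a-b$ has an inverse of norm at most $C$ for large $n$.

Apply (12) to the self-adjoint dilation $\begin{bmatrix}0&I-ZH\\(I-ZH)^*&0\end{bmatrix}$. Here $\sigma\le C$ and $v\le C\|H\|\le C/\sqrt n$. Taking $t=c\sqrt n$ bounds $\|(I-ZH)^{-1}\|$ with probability at least $1-e^{-cn}$.

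On $\{\|\Delta\|\le C\}$, large $|s|$ are covered by (5). The remaining half-disc is covered by a net of bounded size, because $\Phi$ is Lipschitz. ∎

### 4.3 The controller

The matrices $\Phi(s)$ are not analytic in $s$, so they do not define a time-invariant controller. The next proof shows that probing removes the need for analyticity.

**Theorem 2.** Let Assumptions 1–3 hold and $\kappa^*\le1-\epsilon$. There are $c,C,n_0$, depending only on $L$ and $\epsilon$, with the following property. For $n\ge n_0$, the instance determines a linear periodic sampled-data controller such that, for $\Theta$ in a set of probability at least $1-e^{-cn}$,
$$\mathbb E\big[|x_t|^2+|u_t|^2\,\big|\,\Theta\big]\le C\big(e^{-ct}|x_0|^2+n\big)\qquad\text{for all }x_0\text{ and }t\ge0.\tag{13}$$
The noise-free response satisfies (13) without the term $n$. The period, the gains and the number of samples per period are at most $C$.

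**Proof.** Regard formulas as functions on the set of all pairs consisting of an instance in $\mathcal I$ and a plant in its event $\mathcal E$. Use the supremum of the operator norm. Let $\mathcal A$ and $\mathcal U$ be the closed complex spans of $\mathscr X$ and $\mathscr U$. Then $\mathcal A$ is a Banach algebra.

*Step 1: for each $s$ with $\operatorname{Re}s\ge0$, there are $X\in\mathcal A$ and $U\in\mathcal U$ with*
$$(sI-A)X-BU=I.\tag{14}$$

Choose a large constant $\rho$, put $z_1=s+\rho$, and let $z$ range over the segment from $z_1$ to $s$. Define a $p\times m$ matrix $E(z)$ along this segment by
$$E(z_1)=\begin{bmatrix}(z_1I-\hat A)^{-1}\hat B\\ I\end{bmatrix},\qquad E'(z)=-\Phi(z)[I\ \ 0]E(z).$$
Since $M\Phi=I$, we have $(ME)'=0$, so $ME=0$. By Grönwall's inequality, the singular values of $E$ are bounded above and below, uniformly over $\mathcal I$.

Put $\Gamma=[\Gamma_1\ \ \Gamma_2]=nE^*\Sigma$. Then $\Gamma\Phi=0$, and
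$$\mathcal T_z:=\begin{bmatrix}zI-A&-B\\ \Gamma_1&\Gamma_2\end{bmatrix}\quad\text{satisfies}\quad \mathcal T_z[\Phi\ \ E]=\begin{bmatrix}I-\Delta\Phi&-\Delta E\\0&nE^*\Sigma E\end{bmatrix}.$$
By Lemma 4, $\mathcal T_z$ has a bounded inverse for every $z$ on the segment.

Let $\mathcal B$ be the closed unital algebra of bounded $p\times p$ functions that map the column space $\mathcal A\times\mathcal U$ into itself. The path $z\mapsto\mathcal T_z$ is continuous in $\mathcal B$.

At $z_1$, the block $\Gamma_2$ is within $O(1/\rho)$ of the lower right block of $n\Sigma$. Thus $\Gamma_1$ and $\Gamma_2^{-1}$ are bounded independently of large $\rho$. The Schur complement $z_1I-A+B\Gamma_2^{-1}\Gamma_1$ is then invertible in $\mathcal A$ by a Neumann series. Block elimination gives $\mathcal T_{z_1}^{-1}\in\mathcal B$.

The set of $z$ with $\mathcal T_z^{-1}\in\mathcal B$ is open, by Neumann series. It is closed because inversion is continuous and $\mathcal B$ is closed. Hence $\mathcal T_s^{-1}\in\mathcal B$. Applying this inverse to $(I;0)$ gives (14).

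*Step 2: a contracting input.* Let $\mathcal R$ be the closed complex span of the products $A^iBU$ with $i\ge0$ and $U\in\mathscr U$. It is a two-sided ideal of $\mathcal A$ and contains every generator $BD$. So $\mathcal A/\mathcal R$ is commutative and is generated by the classes of $I$ and $A$.

By (14), the spectrum of the class of $A$ lies in the open left half-plane. The quotient norm of $e^{\tau A}$ therefore tends to zero as $\tau\to\infty$. This is also true if the quotient is zero. Taking real parts, we obtain $\tau>0$ and finitely many $U_i\in\mathscr U$ with
$$\Big\|e^{\tau A}+\sum_iA^iBU_i\Big\|<\tfrac18 .$$

The matrix $h^{-i-1}(e^{hA}-I)^i\int_0^he^{tA}dt\,B$ tends uniformly to $A^iB$ as $h\to0$. It equals $\int_0^\tau e^{(\tau-t)A}B\psi(t)dt$ for a scalar step function $\psi$ supported in $[\tau-(i+1)h,\tau]$. Hence there is a step function $U(t)$ with values in $\mathscr U$ such that
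$$\Big\|e^{\tau A}+\int_0^\tau e^{(\tau-t)A}BU(t)\,dt\Big\|\le\tfrac14 .$$

*Step 3: implementation.* At the start of each period, use Lemma 3 to evaluate the finitely many values of $U(t)$ on the current state. Apply the resulting inputs for time $\tau$, and then clear the controller's memory. For small $\delta$, the noise-free map over one period has norm at most $1/2$. In each period, the noise adds an independent centered term with second moment at most $Cn$. This proves (13) at the period boundaries. Within a period the gains are bounded, which gives (13) at all times. ∎

## 5. Optimal Cost and Suboptimality Gap

### 5.1 An operator Bellman inequality

Fix a horizon $T$, and let $\mathcal C(y)$ be the part of (3) over $[0,T]$. Let $\mathcal V\succeq0$ be a bounded operator on the scalar space $L^2[0,T]$. It acts on vector signals componentwise. Define a regularized problem for the estimated model:
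$$\mathcal J_{\mathcal V}(x_0,d)=\min\big\{\mathcal C(y)+\langle\Sigma^{1/2}y,\mathcal V\Sigma^{1/2}y\rangle:\ \dot x=\hat\Theta y+d,\ x(0)=x_0\big\}.\tag{15}$$
This is a nonnegative quadratic form in $(x_0,d)$. Define an operator $\mathcal F(\mathcal V)$ on $L^2[0,T]$ by
$$\langle f,\mathcal F(\mathcal V)f\rangle=\sum_{i=1}^n\mathcal J_{\mathcal V}(0,W^{1/2}e_if),\tag{16}$$
where $e_i$ are the coordinate vectors. The candidate optimal cost is
$$J_T(x_0)=\sup\big\{\mathcal J_{\mathcal V}(x_0,0):\ 0\preceq\mathcal V\preceq\mathcal F(\mathcal V)\big\}.\tag{17}$$
Since (15) is a minimum of affine functions of $\mathcal V$, both $\mathcal J_{\mathcal V}$ and $\mathcal F$ are concave and increasing in $\mathcal V$. So (17) is a convex program, of the Bellman-inequality type used in [1,24].

**Remark 3.** For an impulse $f$, the sum (16) is a trace of a value matrix against $W$, like the weight $\operatorname{Tr}(PW)$ in [1]. White multiplicative noise needs only this impulse cost. A fixed error produces a disturbance with the time correlations of $y$, so (16) prices every time profile $f$.

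Put $\mathsf\Delta=\mathsf Z_+\Sigma^{1/2}$ and $\mathsf\Theta=[\mathsf A\ \ \mathsf B]=\hat\Theta+\mathsf\Delta$. By (11),
$$\mathsf\Delta^*Y\mathsf\Delta=\operatorname{Tr}(Y)\Sigma,\qquad \mathsf\Delta^*(v\otimes\omega)=0,\qquad\|\mathsf\Delta\|^2\le L.\tag{18}$$
The *lifted problem* is to minimize $\mathcal C(y)$ subject to $\dot x=\mathsf\Theta y$ and $x(0)=x_0\otimes\omega$. Its signals take values in $\mathbb R^p\otimes\mathfrak F$, with $\mathfrak F$ now taken over the reals.

**Lemma 5.** Let Assumption 2 hold. Every feasible $\mathcal V$ in (17) satisfies $\|\mathcal V\|\le Cn$, where $C$ depends only on $L$ and $T$. The lifted problem has value $J_T(x_0)$. This value is also the limit of $\mathcal J_{\mathcal V_k}(x_0,0)$, where $\mathcal V_0=0$ and $\mathcal V_{k+1}=\mathcal F(\mathcal V_k)$.

**Proof.** Put $\lambda=L+\sqrt{2L}$ and $\|f\|_\lambda=\|e^{-\lambda t}f\|$. Let $b$ be the least constant with $\langle f,\mathcal Vf\rangle\le b\|f\|_\lambda^2$. With zero input and zero initial state, the response to $e_if$ has $\|x\|_\lambda^2\le\|f\|_\lambda^2/(2L)$. Thus $\mathcal V\preceq\mathcal F(\mathcal V)$ gives
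$$b\le n\big(Le^{2\lambda T}+bL/n\big)/(2L).$$
Hence $b\le ne^{2\lambda T}$, which proves the first claim.

Extend (15) to lifted signals by summing over the word basis. For $\eta=\Sigma^{1/2}y$, the component of $\mathsf\Delta y$ along a word $(i,j)\mathsf w$ is $e_i\eta_{j,\mathsf w}$. Its component along $\omega$ is zero. Therefore
$$\mathcal J_{\mathcal V}(x_0\otimes\omega,\mathsf\Delta y)=\mathcal J_{\mathcal V}(x_0,0)+\langle\eta,\mathcal F(\mathcal V)\eta\rangle.\tag{19}$$
If $y$ is a lifted trajectory, the left side is at most $\mathcal C(y)+\langle\eta,\mathcal V\eta\rangle$. For feasible $\mathcal V$ this gives $\mathcal C(y)\ge\mathcal J_{\mathcal V}(x_0,0)$. So the lifted value is at least $J_T(x_0)$.

Conversely, the $\mathcal V_k$ increase, so each is feasible. Let $y^0$ minimize $\mathcal J_{\mathcal V_k}(x_0\otimes\omega,0)$. For $1\le j\le k$, let $y^j$ minimize $\mathcal J_{\mathcal V_{k-j}}(0,\mathsf\Delta y^{j-1})$. The signal $y^j$ is supported on words of length $j$. Repeated use of (19) gives
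$$\mathcal J_{\mathcal V_k}(x_0,0)=\sum_{j=0}^k\mathcal C(y^j)=\mathcal C\Big(\sum_{j=0}^ky^j\Big).$$
The sum satisfies the lifted dynamics on all words of length at most $k$. These sums are bounded in $L^2$. A weak limit point is a lifted trajectory with cost at most $\lim_k\mathcal J_{\mathcal V_k}(x_0,0)\le J_T(x_0)$. ∎

### 5.2 Realizing the lifted optimum

**Lemma 6.** Let $\Psi$ be a fixed finite sum of products of coefficients and $\Delta$. As $n\to\infty$,
$$|\Psi(\Delta)x_0|^2-|\Psi(\mathsf\Delta)(x_0\otimes\omega)|^2\to0$$
in probability, uniformly over $\mathcal I$ and unit vectors $x_0$.

**Proof.** List, in order of evaluation, the vectors $v_1,\dots,v_k$ to which $\Delta$ is applied. Apply Gram–Schmidt to the vectors $\Sigma^{1/2}v_j$, choosing a new direction in case of dependence. This gives orthonormal vectors $o_j$, each determined by $Zo_1,\dots,Zo_{j-1}$. Hence $G=[Zo_1\cdots Zo_k]$ is standard Gaussian.

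For a coefficient $Y$, Chebyshev's inequality gives $G^\top YG=\operatorname{Tr}(Y)I+O_P(\sqrt n)$ and $G^\top Yx_0=O_P(1)$. It follows that
$$(\Delta v_i)^\top Y\Delta v_j=\operatorname{Tr}(Y)\,v_i^\top\Sigma v_j+O_P(n^{-1/2}),\qquad (\Delta v_i)^\top Yx_0=O_P(n^{-1/2}).$$
These are the relations (18), up to vanishing errors. Since $\operatorname{Tr}(Y)\Sigma$ is again a coefficient, induction on the number of factors $\Delta$ compares the inner products of all monomials. ∎

**Lemma 7.** The optimal input of the lifted problem can be approximated by $U(t)(x_0\otimes\omega)$, where $U(t)$ is a step function with values in $\mathscr U$, evaluated at $\mathsf\Theta$. The approximation is uniform over $[0,T]$, $\mathcal I$ and unit vectors $x_0$.

**Proof.** Identify a formula $\Psi$ with the family of maps $x_0\mapsto\Psi(\mathsf\Theta)(x_0\otimes\omega)$. Take closures in the supremum over $\mathcal I$ of the operator norms of these maps.

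We first show that $\mathsf\Delta^*\mathscr Z_n\subset\mathscr Z_p$. For a coefficient $D$, the map $\mathsf\Delta^*D$ vanishes on $x_0\otimes\omega$. Every other monomial in $\mathscr Z_n$ has the form $D\mathsf\Theta D'X$, where $D,D'$ are coefficients and $X\in\mathscr X$ is a shorter monomial. By (18),
$$\mathsf\Delta^*D\mathsf\Theta D'X=\mathsf\Delta^*(D\hat\Theta D')X+\operatorname{Tr}(D)\Sigma D'X.$$
Induction proves the inclusion. Consequently $\mathsf A^*\overline{\mathscr Z_n}\subset\overline{\mathscr Z_n}$ and $\mathsf B^*\overline{\mathscr Z_n}\subset\overline{\mathscr U}$. By definition, $\mathsf A\overline{\mathscr X}$ and $\mathsf B\overline{\mathscr U}$ lie in $\overline{\mathscr X}$.

The optimal feedback is $u=-R^{-1}\mathsf B^*\mathsf P(t)x$, where
$$-\dot{\mathsf P}=\mathsf A^*\mathsf P+\mathsf P\mathsf A-\alpha\mathsf P+Q-\mathsf P\mathsf BR^{-1}\mathsf B^*\mathsf P,\qquad\mathsf P(T)=0.$$
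Comparison with zero input bounds $\mathsf P$ uniformly over $\mathcal I$. Consider the closed space of uniformly bounded operator families that map $\overline{\mathscr X}$ into $\overline{\mathscr Z_n}$. By the inclusions above, the right side of the Riccati equation preserves this space. Hence $\mathsf P(t)$ belongs to it.

The closed-loop operator therefore preserves $\overline{\mathscr X}$. The optimal input is then a continuous path in $\overline{\mathscr U}$, and can be approximated by step functions with values in $\mathscr U$. ∎

### 5.3 The optimal cost

**Theorem 3.** Let Assumptions 1–3 hold, with $\kappa^*\le1-\epsilon$ and $\alpha>0$. There is $C_0=C_0(L,\epsilon,\alpha)$ with the following property. For every $T\ge1$ and $\delta\in(0,1/4)$, there is $r=r(L,\epsilon,\alpha,T,\delta)$ such that whenever
$$r\sqrt n\le|x_0|\le n/r,\tag{20}$$
both statements below hold.

**(a)** Every causal policy satisfies
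$$J\ge J_T(x_0)-\delta|x_0|^2$$
with probability at least $1-\delta$.

**(b)** A linear sampled-data controller, determined by the instance and $x_0$, satisfies
$$J\le J_T(x_0)+(C_0/T+\delta)|x_0|^2$$
with probability at least $1-\delta$. By time $T+1$ it switches to the controller of Theorem 2.

**Proof.** Note that (20) implies $n\ge r^4$.

*(a)* In this part, constants may depend on $L$, $\alpha$ and $T$. Choose a feasible $\mathcal V$ whose objective is within $\delta|x_0|^2/2$ of $J_T(x_0)$. Write $\mathcal F=\mathcal F(\mathcal V)$. Lemma 5 and the zero input give
$$\mathcal J_{\mathcal V}(x_0,d)\le C\Big(|x_0|^2+\Big\|\int_0^\cdot d\,\Big\|^2\Big).\tag{21}$$
It suffices to consider outcomes with $\mathcal C(y)\le J_T(x_0)$. On these,
$$\|y\|^2\le C|x_0|^2,\qquad \|\eta\|^2\le C|x_0|^2/n\le Cn/r^2.$$

Divide $[0,T]$ into $k$ equal intervals, with normalized indicators $\phi_j$. Put $\zeta_j=\zeta(\phi_j)$ and $d=\sum_j\phi_j\zeta_j$. Then $\int_0^td$ is the piecewise linear interpolant of $\xi$. With probability at least $1-e^{-cn}$, we have $\|Z\|\le C\sqrt n$ and $\sup_{t\le T}|w_t|\le C\sqrt n$. On this event,
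$$\Big\|\xi-\int_0^\cdot d\,\Big\|\le C\big(\|Z\|\|\eta\|/k+\sqrt n\big)\le C(1/k+1/r)|x_0|.$$
Drive the estimated model with the actual input $u$ and the disturbance $d$. By Grönwall's inequality, its state differs from the actual state by at most $C(1/k+1/r)|x_0|$ in $L^2$. Using this trajectory in (15) gives
$$\mathcal C(y)+\langle\eta,\mathcal V\eta\rangle\ge\mathcal J_{\mathcal V}(x_0,d)-C(1/k+1/r)|x_0|^2.\tag{22}$$

Expand the quadratic form as
$$\mathcal J_{\mathcal V}(x_0,d)=\mathcal J_{\mathcal V}(x_0,0)+2\sum_jv_j^\top\zeta_j+\sum_{j,l}\zeta_j^\top Y_{jl}\zeta_l.$$
The $v_j$ and $Y_{jl}$ are deterministic. By (21), $|v_j|\le C|x_0|$ and $\|Y_{jl}\|\le C$. By (16), $\operatorname{Tr}Y_{jl}=\langle\phi_j,\mathcal F\phi_l\rangle$.

Apply Lemma 2 to each term, with $q=Cn/r^2$. This choice is allowed for $r$ large in terms of $k$, since $n/r^2\ge r^2$. Each error is at most $C|x_0|^2/r$, and the total failure probability is at most $Ck^2e^{-r^2}$. Let $\Pi$ be the orthogonal projection onto the span of the $\phi_j$. Dropping the nonnegative terms $\operatorname{Tr}Y_{jj}$, we obtain
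$$\mathcal J_{\mathcal V}(x_0,d)\ge\mathcal J_{\mathcal V}(x_0,0)+\langle\Pi\eta,\mathcal F\Pi\eta\rangle-Ck^2|x_0|^2/r.\tag{23}$$

By (16) and (21), $\|\mathcal F\|\le Cn$ and $\|\mathcal F^{1/2}(I-\Pi)\|\le C\sqrt n/k$. Removing $\Pi$ from (23) therefore costs at most $C|x_0|^2/k$. Combine (22) and (23), and use $\mathcal F\succeq\mathcal V$:
$$J\ge\mathcal C(y)\ge\mathcal J_{\mathcal V}(x_0,0)-C(1/k+k^2/r)|x_0|^2.$$
Choose $k$ large and then $r$ large.

*(b)* By Theorem 2 and Markov's inequality, some policy has $J\le C_1|x_0|^2$ with probability at least $1/2$. Here $C_1$ does not depend on $T$. Part (a) then gives $J_T(x_0)\le(C_1+1)|x_0|^2$.

By Lemma 5, the optimal lifted trajectory has cost $J_T(x_0)$. Since $Q\succeq I/L$, there is a deterministic time $t_0\in[0,T]$ at which this trajectory satisfies
$$e^{-\alpha t_0}|x(t_0)|^2\le L(C_1+1)|x_0|^2/T.\tag{24}$$

Choose a step function $U(t)$ by Lemma 7. Take it accurate enough that the lifted cost and the left side of (24) change by at most $\delta'|x_0|^2$, where $\delta'$ is small.

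Now apply $U(t)x_0$, evaluated at the true $\Theta$, to the noise-free plant. The response is a power series in $A$ applied to finitely many formulas. This series converges uniformly on $[0,T]$, both for $\|\Theta\|\le C$ and for $\mathsf\Theta$. Truncate it and apply Lemma 6. For large $n$, the cost up to $t_0$ and the left side of (24) differ from their lifted values by at most $\delta'|x_0|^2$, with probability at least $1-\delta'$.

The controller evaluates these inputs by one use of Lemma 3, applies them for time $t_0$, and then starts the controller of Theorem 2. With a sufficiently short probing phase, the two quantities above increase by at most $\delta'|x_0|^2$. By (13) and (24), the remaining noise-free cost is at most $(C_0/T+C\delta')|x_0|^2$, with $C_0$ independent of $T$.

The controller is linear, so the noise response adds to the noise-free response. For $\Theta\in\mathcal E$, its expected discounted cost is at most $C'n\le C'|x_0|^2/r^2$, where $C'$ is independent of $r$. Markov's inequality and the triangle inequality for $\sqrt J$ make its effect negligible for large $r$. Choose $\delta'$ small and then $r$ large. ∎

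**Remark 4.** The choice $\mathcal V=0$ shows that $J_T(x_0)$ is at least the optimal cost of the estimated model on $[0,T]$, which is at least $c|x_0|^2$. So Theorem 3 determines the optimal cost to arbitrarily small relative error. The excess of (17) over the case $\mathcal V=0$ cannot be removed by any causal policy in the regime (20). The lower bound in (20) makes the transient dominate the process noise. The upper bound prevents the transient from supplying as much information as the data.

## 6. Analytical Examples

In both examples, $W=I$ and $\Sigma=I/N$, with $N$ proportional to $n$.

**Example 1.** Let $\hat A=aI$ and $\hat B=bI$, with $a,b>0$. Then
$$\kappa(s)=\frac{n/N}{|s-a|^2+b^2},$$
so the threshold is $N=n/b^2$.

For comparison, discretize by Euler's method with step $h$, and model $\Delta$ as white multiplicative noise, in the spirit of [1]. For a fixed gain $K$, the added term in the Lyapunov inequality is $h^2\operatorname{Tr}(P)(I+K^\top K)/N$. The nominal decay is of order $h$. Every nominally stabilizing gain therefore passes this test for small $h$, whatever the value of $N$. The white-noise model does not detect the obstruction in Theorem 1.

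**Example 2.** Fix $k\ge2$ and let $n=km$. Take
$$\hat A=\operatorname{diag}(a_1,\dots,a_k)\otimes I_m,\qquad a_j=1+j/k,\qquad\hat B=\mathbf 1_k\otimes I_m.$$
Given $s$, let $a_{j_0}$ be the nearest mode and put $d_j=|s-a_j|^2$. Then $\sum_{j\ne j_0}d_j^{-1}\le\pi^2k^2$. Dropping $d_{j_0}$ and inverting gives
$$\operatorname{Tr}\big(\operatorname{diag}(d_j)+\mathbf 1\mathbf 1^\top\big)^{-1}\le1+2\sum_{j\ne j_0}d_j^{-1}\le21k^2.$$
Thus Assumption 3 holds with $L$ depending on $k$, and $\kappa^*\le21kn/N$. Theorem 2 applies with $N=22kn$ for all sufficiently large $m$.

Now let $(\Phi_x;\Phi_u)$ be the response of any time-invariant controller that stabilizes the estimated model. It is analytic in the right half-plane and satisfies $(sI-\hat A)\Phi_x-\hat B\Phi_u=I$. At $s=a_j$, the $j$-th block row gives $\Phi_u(a_j)=-e_j^\top\otimes I_m$. So the first entry of $\Phi_u$ equals $-1$ at $a_1$ and vanishes at $a_2,\dots,a_k$. Dividing by the corresponding Blaschke product shows that
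$$\|\Phi_u\|_\infty\ge\prod_{j=2}^k\frac{a_j+a_1}{a_j-a_1}\ge2^{k-1}.$$

A ball $\|\Delta\|\le\varrho$ with posterior probability at least $1/2$ has $\varrho\ge\frac12\sqrt{n/N}$ for large $n$. The small-gain condition for this ball is $\varrho\|(\Phi_x;\Phi_u)\|_\infty<1$, which forces
$$N>4^{k-2}n.$$
The same bound applies to every static gain that quadratically stabilizes the ball, since quadratic stability is equivalent to this small-gain condition [25]. The data required by these designs thus grow exponentially in $k$, while the threshold grows at most linearly.

## 7. Conclusion

For large continuous-time plants satisfying Assumptions 1–3, the Hautus function (4) gives the data threshold for a dimension-free cost per state over all causal controllers. A linear periodic controller designed once from the data attains it. When the test is passed, the convex program (17) gives the optimal discounted cost to leading order for $\sqrt n\ll|x_0|\ll n$.

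The guarantees are posterior statements and exclude the boundary $\kappa^*=1$. The probing gains and sampling rate are independent of the dimension, but the proofs do not bound them explicitly, and they may be very large. The threshold at a fixed sampling period, and the optimal cost when process noise dominates the transient, are not determined here.
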